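# Maximum likelihood with many unknown weights, and efficient distribution estimation from censored mixture data

Claude

*Autonomous unpublished manuscript*

**Abstract:** When sub-population labels are missing and only their probabilities are known, the nonparametric maximum likelihood estimator can be inconsistent. We ask how many parameters the likelihood can support. Our main theorem concerns any likelihood that is linear in nonnegative, linearly constrained weights, at an interior and identified parameter. Let $D$ bound the number of weights and their relative asymptotic variances. For $D\le n^{4/5-\varepsilon}$, the maximum likelihood estimator is asymptotically normal in every direction around a deterministic shift of order at most $(D/n)^2$, whose leading term we compute. Efficiency and Wilks' theorem follow for $D=o(n^{3/4})$. Neither exponent can be raised in this class. Extrapolation over subsamples removes the shift, and under a locality condition the expansion and the extrapolation remain valid for $D\le n^{1-\varepsilon}$. We apply these results to mixture data whose component densities are bounded above and below on a compact window. Conditionally independent right censoring is allowed if it is continuous inside the window and complete follow-up has probability bounded below. With no smoothness assumption, the histogram likelihood with $K$ bins gives monotone, efficient distribution estimates for $n^{1/2}\ll K\ll n^{3/4}$, and its extrapolation does so for $n^{1/2}\ll K\le n^{1-\varepsilon}$.

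**AMS subject classifications:** Primary 62G05, 62G20; secondary 62F12, 62N01.

**Keywords and phrases:** Growing dimension, kin-cohort study, missing data, semiparametric efficiency, sieve likelihood.

## 1. Introduction

A kin-cohort study records ages at disease onset among the relatives of genotyped probands. The relatives are not genotyped, but Mendelian rules give the probability that each carries a mutation (Wacholder et al., 1998). Flanking markers play the same role in quantitative trait locus studies. The goal is a distribution curve for each genotype. These curves should be monotone, use all the information in the data and come with confidence intervals, even when many outcomes are censored.

Let $Q$ be a random probability vector of length $p$. Given $Q$, an outcome $S\ge0$ has distribution function $Q^\top F$, where $F=(F_1,\dots,F_p)^\top$ is unknown. With $T$ a censoring time, we observe $n$ independent copies of
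$$O=(Q,Y,\Delta),\qquad Y=\min(S,T),\qquad \Delta=I(S\le T).$$

For uncensored data, Ma and Wang (2012) found the efficiency bound for $F(t)$ and attained it with a kernel-based estimator that need not be monotone. They also showed that the natural monotone estimator, the type II nonparametric maximum likelihood estimator (NPMLE), is inconsistent. They suggested that coarser likelihoods, such as piecewise exponential ones, should be consistent.

Censoring was later treated by weighted estimating equations (Wang, Garcia and Ma, 2012) and by an isotonized binomial likelihood (Qin et al., 2014). Yu, Li and Qin (2019) studied a smoothed likelihood for the densities. The closest result for this model is that of Wang et al. (2015), who obtained an efficient likelihood estimator under censoring by approximating a smooth log hazard ratio with splines. In other models, van der Laan (1996) and Gassiat, Rousseau and Vernet (2018) obtained efficiency from partitions that are refined slowly enough.

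Dropping smoothness creates a conflict. A histogram with $K$ bins can then miss a distribution function by order $1/K$, so we need $K\gg n^{1/2}$. But a maximum likelihood estimator (MLE) with $K$ parameters usually has bias of order $K/n$, which requires $K\ll n^{1/2}$ (Portnoy, 1988). For general Z-estimators, under tail conditions different from ours, Lin et al. (2024) show that a jackknife correction reaches dimension about $n^{2/3}$.

We show that this conflict disappears for likelihoods that are linear in their unknown weights. These include finite mixtures of known components and discretized models with ignorably censored or missing data. In terms of the dimension $D$ defined in Section 2.2, and at an interior parameter, there are two sharp thresholds. The uncorrected MLE is efficient for $D=o(n^{3/4})$. It estimates every weight with vanishing relative error for $D\le n^{4/5-\varepsilon}$, and throughout that range extrapolation restores efficiency. These results require no block structure in the components and no correctly specified model.

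Several ingredients are known. In fixed dimension, the $1/n$ bias of the MLE vanishes in mixture coordinates (Amari, 1985), and related cancellations occur in empirical likelihood (Newey and Smith, 2004). Our score equation is also the equation for the empirical likelihood multiplier, for which Shen and Xu (2026) analyze the global likelihood ratio in dimension nearly $n^{2/3}$. Leave-one-out analysis of M-estimators is well established (Lei, Bickel and El Karoui, 2018). The idea of bounding an expansion through its polynomial dependence on $1/n$ comes from Chen et al. (2024). Our contribution is to control the MLE and its bias to all orders in growing dimension.

Section 2 defines the estimators and Section 3 gives their asymptotic properties. Section 4 shows that the thresholds are sharp, and Section 5 discusses limitations. The proofs are in the Appendix.

## 2. Estimation procedures

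### 2.1. The histogram likelihood

We scale the observation window to $[0,1]$, keep the law of $O$ fixed, and assume the following.

**(C1)** $E(QQ^\top)$ is nonsingular.

**(C2)** On $[0,1]$, each $F_j$ has a density $f_j$ bounded away from zero and infinity.

**(C3)** One of two sampling schemes holds.

* *Complete data.* It is known that $F_j(1)=1$ for all $j$, and $T=1$.
* *Censored data.* $F_j(1)<1$ for all $j$, and $T\in[0,1]$ is independent of $S$ given $Q$. The law of $T$ has no atoms in $[0,1)$, and $P(T=1\mid Q)$ is bounded away from zero.

The support of $Q$ may be infinite, and $G(s\mid q)=P(T\ge s\mid Q=q)$ may depend on $q$ in an unknown way.

Write $F_g(t)=\int_0^tg$ and
$$\ell_g(O)=\{Q^\top g(Y)\}^{\Delta}\{1-Q^\top F_g(Y)\}^{1-\Delta}.$$
Let $\hat g$ maximize $\sum_i\log\ell_g(O_i)$ over nonnegative $\mathbb R^p$-valued functions that are constant on each of $K$ equal bins. The constraints are $\int g_j=1$ for complete data and $\int g_j\le1$ for censored data. Set $\hat F_K=F_{\hat g}$.

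This is a concave maximization, and $\hat F_K$ is monotone by construction. For complete data, it becomes the type II NPMLE problem once no two observations share a bin.

### 2.2. Linear likelihoods

More generally, let $O$ have any law $P$, and let
$$\ell_\theta=\sum_{j=1}^d\theta_j\psi_j,\qquad \theta\in\Theta=\mathcal A\cap[0,\infty)^d,$$
where the functions $\psi_j\ge0$ are known and $\mathcal A$ is an affine subspace. All of these may depend on $n$. Let $\hat\theta$ maximize $\sum_i\log\ell_\theta(O_i)$ over $\Theta$. We assume:

**(L)** There is a $\theta^*\in\Theta$ with positive coordinates such that $\ell_{\theta^*}>0$ almost surely and, for every nonzero $h\in\mathcal A-\theta^*$,
$$E(\ell_h/\ell_{\theta^*})=0,\qquad E(\ell_h/\ell_{\theta^*})^2>0.$$

This holds at an interior true parameter of an identified model. It also holds at an identified interior maximizer of the expected log likelihood of a misspecified model.

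Take coordinates $\lambda$ for $\theta-\theta^*$ that are orthonormal for the quadratic form in (L). Define $X=X(O)$ and vectors $v_j$ by
$$\ell_\theta/\ell_{\theta^*}=1+\lambda^\top X,\qquad \theta_j/\theta_j^*=1+\lambda^\top v_j .$$
Then $EX=0$ and $EXX^\top=I$. Moreover, $X$ is the convex combination of the $v_j$ with coefficients $\theta_j^*\psi_j/\ell_{\theta^*}$. Let
$$D\ge\max\{d,\ \max_j|v_j|^2\},\qquad \Lambda=\max_jE|v_j^\top X| .$$
In a correct model, $|v_j|^2/n$ is the Cramér–Rao bound for $\theta_j/\theta_j^*$. Always $\Lambda\le D^{1/2}$, and boundedness of $\Lambda$ is a locality condition.

### 2.3. Extrapolation

Fix an integer $k\ge1$.

1. For $l=1,\dots,k$, take $l$ disjoint subsamples of size $\lfloor n/l\rfloor$, and let $\bar\theta_l$ be the average of their MLEs.
2. Solve the generalized Vandermonde system $\sum_lw_l=1$ and $\sum_lw_ll^j=0$ for $j=2,\dots,k$.
3. Set $\hat\theta^{[k]}=\sum_lw_l\bar\theta_l$.

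For example, $\hat\theta^{[2]}=(4\hat\theta-\bar\theta_2)/3$. This is a generalized jackknife (Schucany, Gray and Owen, 1971) with no equation for $j=1$. Koltchinskii and Li (2023) use similar combinations for smooth functionals in high dimension. For the histogram likelihood, we denote the result by $\hat F_K^{[k]}$.

## 3. Asymptotic properties

### 3.1. General linear likelihoods

Let $\kappa$ be the reproducing kernel of a finite-dimensional subspace of $L^2(P)$, where $P$ is any finite measure. Define
$$\beta(x)=\int\{\kappa(x,y)^2\kappa(y,y)+\kappa(x,y)^3\}P(dy)-\kappa(x,x)^2-\iint\kappa(x,y)\kappa(y,z)^2\kappa(z,x)P(dy)P(dz).\tag{1}$$
For a linear likelihood, take $\kappa(o,o')=1+X(o)^\top X(o')$ and put $b=E\{X\beta(O)\}$. Since $|\kappa|\le D+1$ and $\int\kappa(x,y)^2P(dy)=\kappa(x,x)$, we have $|\beta|\le4(D+1)^2$. Hence $|b|\le16D^2$.

Fix $\varepsilon>0$ and $\Lambda_0<\infty$, and consider two growth conditions:
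$$\textbf{(D1)}\ \ D\le n^{4/5-\varepsilon};\qquad\qquad \textbf{(D2)}\ \ D\le n^{1-\varepsilon}\ \text{ and }\ \Lambda\le\Lambda_0 .$$

**Theorem 1.** *Assume (L) and either (D1) or (D2). Put $u=n^{-\varepsilon/3}$. There is a constant $C=C(\varepsilon,\Lambda_0)$ such that, for $n\ge C$ and with probability at least $1-C/n$, the MLE exists, is unique and satisfies*
$$\max_j|\hat\theta_j/\theta_j^*-1|\le Cu,\qquad \hat\lambda=\bar X+\mu+W.\tag{2}$$
*Here $\bar X=n^{-1}\sum_iX(O_i)$, and $W$ is a random vector with*
$$\{E(a^\top W)^4\}^{1/4}\le Cu\,n^{-1/2}|a|\quad\text{for every vector }a.\tag{3}$$
*The vector $\mu$ is nonrandom and satisfies*
$$|\mu-b/n^2|\le Cu\,(D/n)^2 .\tag{4}$$

**Corollary 1.** *Assume (L) and $D=o(n^{3/4})$. For any nonrandom unit vectors $a_n$,*
$$n^{1/2}a_n^\top\hat\lambda=n^{1/2}a_n^\top\bar X+o_p(1)\to N(0,1)$$
*in distribution. Thus, in a correct model, every linear functional is estimated efficiently. Twice the log likelihood ratio for a fixed number $r$ of independent linear restrictions on $\mathcal A$, satisfied by $\theta^*$, converges in distribution to $\chi_r^2$.*

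**Theorem 2.** *Under the assumptions of Theorem 1, let $(k+1)\varepsilon>1/2$. Then, for $n\ge C$ and with probability at least $1-C/n$, $\hat\theta^{[k]}$ belongs to $\Theta$ and satisfies (2), with $W$ as in (3) and $|\mu|\le Cn^{-1/2-c}$. The constants $C,c>0$ depend only on $\varepsilon,\Lambda_0,k$.*

Theorem 1 is proved in Appendices A.1–A.4. Theorem 2 and Corollary 1 are proved in Appendix A.5.

### 3.2. Mixture data

Let $\mathcal H=L^2[0,1]^p$ for censored data. For complete data, let $\mathcal H$ be the subspace on which $\int h=0$. The score at $g$ in direction $h$ is
$$\dot\ell_gh=\Delta\frac{Q^\top h(Y)}{Q^\top g(Y)}-(1-\Delta)\frac{Q^\top F_h(Y)}{1-Q^\top F_g(Y)} .$$
By (C1)–(C3), $J(h,h')=E(\dot\ell_fh\,\dot\ell_fh')$ is an inner product equivalent to the usual one on $\mathcal H$. Let $h_{t,j}$ represent the functional $h\mapsto\int_0^th_j$ in this inner product, and put $\phi_t=(\dot\ell_fh_{t,j})_{j\le p}$.

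Since $E(\dot\ell_fh\mid Q,T)=0$, these scores are orthogonal to those for the law of $(Q,T)$. Hence $\phi_t$ is the efficient influence function for $F(t)$ (van der Vaart, 1998, Chapter 25). For complete data it is the function found by Ma and Wang (2012).

Let $\mathbb G$ be the centered Gaussian process with covariance $E\phi_s\phi_t^\top$. We call an estimator $\hat F$ *efficient* if each $\hat F(t)$ has influence function $\phi_t$ and $n^{1/2}(\hat F-F)$ converges weakly to $\mathbb G$ in $C[0,1]^p$.

To describe the bias, define
$$P_s(dq)=G(s\mid q)\,q^\top f(s)\,P_Q(dq).$$
Let $\beta_s$ be the function (1) for the subspace $\{q\mapsto q^\top h/q^\top f(s):h\in\mathbb R^p\}$ of $L^2(P_s)$, and set
$$B(t)=E\{\phi_t(O)\,\Delta\,\beta_Y(Q)\}.$$
Let $\bar f$ be the bin average of $f$ and let $\omega_K=\|f-\bar f\|_\infty$, which is bounded by (C2).

**Theorem 3.** *Assume (C1)–(C3), $K\to\infty$ and $K\le n^{1-\varepsilon}$. Then, uniformly in $t\in[0,1]$,*
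$$\hat F_K(t)-F(t)=\frac{\mathbb G_n(t)}{n^{1/2}}+\frac{K^2}{n^2}B(t)+O\Big(\frac{\omega_K}K\Big)+o_p\Big(\frac1{n^{1/2}}+\frac{K^2}{n^2}\Big).\tag{5}$$
*Here $\mathbb G_n$ converges weakly to $\mathbb G$ in $C[0,1]^p$, and $\mathbb G_n(t)=n^{-1/2}\sum_i\phi_t(O_i)+o_p(1)$ for each $t$.*

*If $(k+1)\varepsilon>1/2$, then $\hat F_K^{[k]}$ satisfies (5) with both occurrences of $K^2/n^2$ replaced by zero. With probability tending to one, its components are nondecreasing and take values in $[0,1]$.*

**Corollary 2.** *Assume (C1)–(C3) and $K/n^{1/2}\to\infty$.*

*(i) If $K=o(n^{3/4})$, then $\hat F_K$ is efficient. For fixed $t\in(0,1)$, twice the profile log likelihood ratio at the true $F(t)$ converges in distribution to $\chi^2_p$. For a single nonzero linear combination of $F(t)$, the limit is $\chi_1^2$.*

*(ii) If $K\le n^{1-\varepsilon}$ and $(k+1)\varepsilon>1/2$, then $\hat F_K^{[k]}$ is efficient.*

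The proofs are in Appendix A.6. The single choice $K=\lceil n^{2/3}\rceil$ therefore gives efficient monotone curves and likelihood ratio intervals at every law satisfying (C1)–(C3). The censoring law is never estimated.

## 4. Understanding the failure of maximum likelihood

The term $(K/n)^2B(t)$ describes how the likelihood begins to fail as the bins shrink toward the type II NPMLE. It is present in very simple designs.

**Theorem 4.** *(i) Assume (C1)–(C3) with $p=2$, $f_1\ne f_2$ and $T$ independent of $Q$. Suppose that the first coordinate $Q_1$ takes exactly three values, none equal to $EQ_1$. Then $B\not\equiv0$. Consequently, within $n^{1/2}\ll K\le n^{1-\varepsilon}$, the estimator $\hat F_K$ is efficient if and only if $K=o(n^{3/4})$. It is root-$n$ consistent in supremum norm if and only if $K=O(n^{3/4})$.*

*(ii) There are correctly specified linear likelihoods satisfying (L), with $D\asymp n^{3/4}$, for which the normal limit in Corollary 1 fails.*

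*(iii) For every $\alpha\in(4/5,1)$, there are correctly specified linear likelihoods satisfying (L), with $D\asymp n^\alpha$, in which some $\hat\theta_j$ equals zero with probability tending to one.*

The proof is in Appendix A.7. In (iii), the Cramér–Rao bound for the relative error of every weight tends to zero, yet the MLE misses one weight entirely.

## 5. Discussion

Linearity is what allows the likelihood to carry more than $n^{1/2}$ parameters. For mixture data, this opens a range of bin counts in which both approximation bias and estimation bias are negligible without smoothness. Our proof uses piecewise constant densities. It does not apply directly to piecewise constant hazards, whose likelihood is not linear.

The results do not cover densities that vanish inside the window, dependence among relatives, data-driven bins, or $K\ge n^{1-o(1)}$. They are asymptotic, and we have not studied finite-sample performance.

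## Appendix

### A.1. Stability and concentration

Fix $\gamma\in(0,\varepsilon/100]$ and write
$$\delta=D/n,\qquad \eta=n^\gamma\delta^{1/2},\qquad u=n^{-\varepsilon/3}.$$
We add a subscript $N$ when the sample size is $N$ and the model is unchanged. Under either growth condition, $\delta\le n^{-\varepsilon}$ and $\eta=o(u)$. Until Appendix A.6, constants depend only on $\varepsilon,\gamma,\Lambda_0,k$ unless stated otherwise. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $C_rn^{-r}$ for every $r$.

Let $P_n$ be the empirical measure, $A_n=P_nXX^\top-I$ and $\|\lambda\|_\infty=\max_j|v_j^\top\lambda|$. Matrix norms are operator norms. All sample points lie in the convex hull of the $v_j$, so
$$|X^\top\lambda|\le\|\lambda\|_\infty,\qquad |\lambda|\le\|\lambda\|_\infty\le D^{1/2}|\lambda|,\qquad |P_n(Xg)|^2\le(1+\|A_n\|)P_ng^2 .$$
The scalar and matrix Bernstein inequalities (Tropp, 2012) give
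$$P\{\max(\|A_n\|,\|\bar X\|_\infty)>t\}\le4d\,e^{-ct^2/\delta},\qquad 0<t\le1.$$
Thus both norms are at most $\eta$ w.o.p. whenever $\eta\le1$.

For a statistic $\xi$, let $\partial_i\xi$ be its change when $X_i$ is replaced by an independent copy $X_i'$. Let $E'$ integrate over that copy. We use two published inequalities for bounded real $\xi$.

* If $\sum_iE'(\partial_i\xi)_-^2\le\sigma^2$ almost surely, then $P(\xi>E\xi+t)\le e^{-t^2/(4\sigma^2)}$ (Boucheron, Lugosi and Massart, 2003, Corollary 3).
* For $r\ge2$, $\|\xi-E\xi\|_{L^r}\le C_r\|\{\sum_iE'(\partial_i\xi)^2\}^{1/2}\|_{L^r}$ (Boucheron et al., 2005, Theorem 2).

For a vector statistic $\lambda$, put $M(\lambda)=\|\sum_iE'\partial_i\lambda\,\partial_i\lambda^\top\|$. Call $\lambda$ *stable* at a sample if $M(\lambda)\le C/n$ and $|\partial_i\lambda|\le CD^{1/2}/n$ for all replacements. The mean $\bar X$ is stable when $\|A_n\|\le C$.

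Define
$$\Phi(\lambda)=-A_n\lambda+P_n\{X\chi(X^\top\lambda)\}.$$
Here $\chi$ is either a fixed polynomial without constant or linear term, or $\chi_\infty(t)=t^2/(1+t)$. In the latter case we write $\Phi_\infty$ and use only arguments with $\|\lambda\|_\infty\le1/2$. The score equation $P_n\{X/(1+X^\top\lambda)\}=0$ is
$$\lambda=\bar X+\Phi_\infty(\lambda).\tag{A.1}$$
If $\|A_n\|,\|\lambda\|_\infty,\|\lambda'\|_\infty\le s\le C$, then
$$|\Phi(\lambda)-\Phi(\lambda')|\le Cs|\lambda-\lambda'|.\tag{A.2}$$

**Lemma 1.** *Let $\delta\le s\le C$. Suppose that, at a given sample, $\|A_n\|\le s$, $\|\lambda\|_\infty\le s$, and $|\partial_i\lambda|\le CD^{1/2}/n$ for all replacements. Then*
$$|\partial_i\{\Phi(\lambda)\}|\le CsD^{1/2}/n,\qquad M\{\Phi(\lambda)\}\le Cs^2\{n^{-1}+M(\lambda)\}.$$

*Proof.* We have $\|\partial_i\lambda\|_\infty\le C\delta$. Separating the change in the empirical measure from the change in $\lambda$ gives
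$$\partial_i\{\Phi(\lambda)\}=n^{-1}\{O(s)X_i'+O(s)X_i\}+L\,\partial_i\lambda+P_n(Xr_i).$$
The $O(s)$ factors are scalars, and $|r_i|\le C(X^\top\partial_i\lambda)^2$. The matrix $L=-A_n+P_n\{XX^\top\chi'(X^\top\lambda)\}$ does not depend on $i$ and has norm at most $Cs$. The first bound follows.

For a unit vector $a$, the first two terms contribute at most $Cs^2/n$ and $Cs^2M(\lambda)$ to the sum of squares in direction $a$. For the third, the Cauchy–Schwarz inequality gives
$$\{a^\top P_n(Xr_i)\}^2\le C\,P_n(X^\top\partial_i\lambda)^2\cdot P_n\{(a^\top X)^2(X^\top\partial_i\lambda)^2\}.$$
The first empirical mean is at most $CD/n^2$. Also $\sum_iE'(X_j^\top\partial_i\lambda)^2\le DM(\lambda)$ for each $j$. The third term therefore contributes at most $C\delta^2M(\lambda)$. ∎

**Lemma 2.** *Let $\eta\le1$ and $\eta\le s\le C$. Let $\lambda$ be a symmetric statistic bounded by $Cn^C$ that is, w.o.p., stable with $\|\lambda\|_\infty\le s$. Put $W=\Phi(\lambda)-E\Phi(\lambda)$. Then, w.o.p., $W$ is stable and $\|W\|_\infty\le s\eta$. Moreover,*
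$$\|a^\top W\|_{L^r}\le C_rs\,n^{-1/2}|a|,\qquad \|E\Phi(\lambda)\|_\infty\le C(1+\Lambda)s^2 .$$

*Proof.* All quantities are polynomially bounded, so exceptional events contribute negligibly to moments. Lemma 1 and the moment inequality give stability and the $L^r$ bound. Markov's inequality and a union bound over the $d\le n$ vectors $v_j$ give the bound on $\|W\|_\infty$.

The statistic $\lambda+\partial_1\lambda$ is independent of $X_1$. By symmetry,
$$|Ev_j^\top A_n\lambda|=|Ev_j^\top(X_1X_1^\top-I)\partial_1\lambda|\le C(1+\Lambda)\delta .$$
The other term of $v_j^\top E\Phi(\lambda)$ is at most $C(1+\Lambda)s^2$ in absolute value, and $\delta\le s^2$. ∎

### A.2. Localization of the MLE

Suppose that $\|A_n\|<1$ and the score equation has a root $\hat\lambda$ with $\|\hat\lambda\|_\infty<1$. Strict concavity makes this root the unique MLE. In that case put $U^*=\max(\|A_n\|,\|\hat\lambda\|_\infty)$, and otherwise put $U^*=\infty$. Let $U_n=\min(U^*,s_0)$, where $s_0\le1/8$ is a sufficiently small absolute constant.

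**Lemma 3.** *For sufficiently small $\delta$, the root is stable whenever $U^*\le2s_0$, and a replacement then changes $U^*$ by at most $C\delta$. Furthermore,*
$$P(U_n>EU_n+t)\le e^{-ct^2/\delta},\qquad EU_n\le EU_{n+1}+C\delta .$$

*Proof.* Suppose $U^*\le1/4$, and replace or delete one observation. The new average log likelihood has gradient of norm at most $CD^{1/2}/n$ at $\hat\lambda$. Its Hessian is at most $-cI$ on $\{\|\lambda\|_\infty\le1/2\}$. It therefore has a stationary point within Euclidean distance $C'D^{1/2}/n$, since that ball has $\|\cdot\|_\infty$-radius at most $C'\delta$. Also $A_n$ changes by at most $C\delta$. Hence $U^*$ changes by at most $C\delta$, which gives the last inequality.

If $U^*\le2s_0$, then (A.1) and Lemma 1 give $M(\hat\lambda)\le C/n+Cs_0^2M(\hat\lambda)$ with $C$ absolute. Choosing $s_0$ small proves stability.

It remains to show that $\sum_iE'(\partial_iU_n)_-^2\le C\delta$ at every sample. If $U^*>2s_0$, no replacement has $U^*<s_0$, by the first paragraph applied in reverse. The sum is then zero.

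Otherwise, $U^*$ equals $\pm v_j^\top\hat\lambda$ for some $j$, or $\pm a^\top A_na$ for some unit vector $a$. Any decrease in $U_n$ is bounded by the change in that expression. In the first case the sum is at most $DM(\hat\lambda)\le C\delta$. In the second it is at most
$$2n^{-1}\{P_n(a^\top X)^4+E(a^\top X)^4\}\le C\delta.\qquad∎$$

### A.3. A polynomial equation for the bias

Fix $k_0=\lceil12/\varepsilon\rceil$, and from now on let $\Phi$ use $\chi(t)=\sum_{j=2}^{k_0}(-t)^j$. For a nonrandom vector $m$ and a sample of size $N$, define
$$\lambda_0=\bar X+m,\qquad \lambda_{j+1}=\bar X+m+\Phi(\lambda_j)-E\Phi(\lambda_j),\qquad \Gamma_N(m)=E\Phi(\lambda_{k_0}).$$
Every iterate has mean $m$, so concentration alone controls its size.

The expectation of a product of empirical means is a polynomial in $1/N$. By induction, $\Gamma_N(m)$ is a polynomial in $(m,1/N)$, with degree bounded in terms of $k_0$ alone.

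**Lemma 4.** *If $\eta_N\le1$ and $s=\eta_N+\|m\|_\infty+\|m'\|_\infty\le C$, then*
$$|\Gamma_N(m)|\le Cs^2,\qquad \|\Gamma_N(m)\|_\infty\le C(1+\Lambda)s^2,\qquad |\Gamma_N(m)-\Gamma_N(m')|\le Cs|m-m'|.\tag{A.3}$$
*Moreover, with $n_0=\lceil Dn^{2\gamma}\rceil$,*
$$\Gamma_N(0)=bN^{-2}+\sum_{j\ge3}c_jN^{-j},\qquad |c_j|\le Cn_0^j,\tag{A.4}$$
*where the sum has a bounded number of terms.*

*Proof.* Induction with Lemma 2 shows that, w.o.p., each $\lambda_j$ with $j\le k_0$ is stable and satisfies $\|\lambda_j\|_\infty\le Cs$. Lemma 2 and repeated use of (A.2) give (A.3). On the exceptional event, the iterates and their Lipschitz constants in $m$ are polynomially bounded, so that event is negligible.

We have $\eta_N\le1$ for all $N\ge n_0$. Thus $\Gamma_N(0)$, as a polynomial in $n_0/N$, is bounded by $C$ at the points $1,1/2,1/3,\dots$. Lagrange interpolation at a bounded number of these points gives the coefficient bounds.

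It remains to identify the coefficients of $N^0$, $N^{-1}$ and $N^{-2}$. For this we hold the law of $X$ fixed and let $N\to\infty$. In the rest of this proof, remainder bounds may depend on that law.

Let $\Pi$ be the $L^2(P)$ projection onto the span of $1$ and the coordinates of $X$, and put $\nu g=P_N(g-\Pi g)$. Then $P_Ng=P\{(1+X^\top\bar X)g\}+\nu g$. With $e=\lambda-\bar X$ and $t=X^\top\lambda$, the score equation becomes
$$e=P\{X(X^\top e)(t-t^2+\cdots)\}+\nu\{X(-t+t^2-t^3+\cdots)\}.$$
Put $R_j=\nu(X^{\otimes j})$ and $R=R_2$. For a matrix $H$, put $\tau(H)=P(X\,X^\top HX)$. The terms of $e$ of degrees two, three and four in $P_N-P$ are
$$\begin{aligned}
e_2&=-R\bar X,\\
e_3&=\tau(\bar Xe_2^\top)-Re_2+R_3[\bar X,\bar X],\\
e_4&=\tau(\bar Xe_3^\top)+\tau(e_2e_2^\top)-P\{X(X^\top\bar X)^2X^\top e_2\}-Re_3+2R_3[\bar X,e_2]-R_4[\bar X,\bar X,\bar X].
\end{aligned}$$
Since $\bar X$ is uncorrelated with every $R_j$, we have $Ee_2=0$.

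Let $r=XX^\top-\Pi(XX^\top)$ and $\rho=Er^2$, and set
$$\alpha_1=\tau(\rho),\quad \alpha_2=E\{r\,\tau(r)\},\quad \alpha_3=E(rX|X|^2),\quad \alpha_4=E(X\,X^\top rX).$$
Only triples of equal sample indices contribute to $Ee_3$. Using $E(XX^\top r)=\rho$ and $rX=X|X|^2-X-\tau(XX^\top)$, its three terms give
$$N^2Ee_3=-\alpha_1+(\alpha_3-\alpha_2)+\alpha_4 .$$
At order $N^{-2}$, only pairings of indices contribute to $Ee_4$, and $\bar X$ must pair with itself. The surviving terms are
$$\tau(\bar X\bar X^\top R^2)+\tau(R\bar X\bar X^\top R)+R\,\tau(\bar X\bar X^\top R)-RR_3[\bar X,\bar X]-2R_3[\bar X,R\bar X].$$
Therefore $N^2Ee_4\to\alpha_1+\alpha_1+\alpha_2-\alpha_3-2\alpha_4$, and
$$N^2E(e_2+e_3+e_4)\to\alpha_1-\alpha_4=E\{X\,X^\top(\rho-r)X\}.$$

To express this through $\kappa$, note that
$$X(x)^\top r(y)X(y)=\kappa(x,y)\kappa(y,y)-\int\kappa(x,z)\kappa(y,z)^2P(dz).$$
Setting $y=x$ gives $X^\top rX$ at $x$. Integrating against $\kappa(y,x)P(dy)$ gives $X^\top\rho X$ at $x$. Thus $X^\top(\rho-r)X=\beta$, and the limit is $b$.

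Finally, put $\lambda^\flat=\bar X+e_2+e_3+e_4$. Up to remainders $O(N^{-5/2})$ in every moment norm,
$$\lambda^\flat=\bar X+\Phi(\lambda^\flat),\qquad \lambda_{k_0}=\bar X+\Phi(\lambda_{k_0})-\Gamma_N(0),$$
where the iteration uses $m=0$. The derivative of $\Phi$ between these two points is $O(N^{-1/2})$ in every moment norm. Subtracting, taking expectations and using $E\lambda_{k_0}=0$ yields
$$E\lambda^\flat=\Gamma_N(0)+O\{N^{-1/2}|\Gamma_N(0)|+N^{-5/2}\}.$$
Hence $N^2\Gamma_N(0)\to b$, which proves (A.4). ∎

### A.4. Proof of Theorem 1

We first prove the theorem under the provisional assumption
$$EU_n\le2u.\tag{A.5}$$
By Lemma 3, $U_n\le3u$ w.o.p. Define $\tilde\lambda=\hat\lambda$ if $U_n<s_0$, and $\tilde\lambda=0$ otherwise. This statistic is stable w.o.p. Set
$$\mu=\mu_n=E\Phi_\infty(\tilde\lambda),\qquad W=\Phi_\infty(\tilde\lambda)-\mu .$$
Equation (A.1) and Lemma 2 give (2) and (3). They also give $\|W\|_\infty\le3u\eta$ w.o.p., and hence $\|\mu\|_\infty\le4u$.

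Run the iteration of Appendix A.3 with $m=\mu$. By (A.2) and $|\chi_\infty(t)-\chi(t)|\le2|t|^{k_0+1}$ for $|t|\le1/2$,
$$E|\tilde\lambda-\lambda_{j+1}|\le Cu\,E|\tilde\lambda-\lambda_j|+Cu^{k_0+1}.$$
It follows that
$$|\mu-\Gamma_n(\mu)|\le Cu^{k_0}\le Cn^{-4}.\tag{A.6}$$
Since $n_0/n\le2\eta^2$, equations (A.3) and (A.4) now give
$$|\mu-b/n^2|\le Cu|\mu|+C\eta^6+Cn^{-4}.$$
The last two terms are at most $Cu\delta^2$, and $|b|/n^2\le16\delta^2$. Thus $|\mu|\le C\delta^2$, and (4) follows.

These conclusions improve (A.5), because (2) gives $EU_n\le C\eta+\|\mu\|_\infty$. Under (D1),
$$\|\mu\|_\infty\le CD^{1/2}\delta^2\le Cn^{-5\varepsilon/2}.$$
Under (D2), Lemma 2 gives $\|\mu\|_\infty\le Cu^2$. In either case, for $n\ge C$, assumption (A.5) implies $EU_n\le u$.

Now keep the model fixed and vary the sample size $N\ge n$. The growth condition persists, so this implication holds at every such $N$. Strong concavity near zero gives $U_N\le C_D(|\bar X|+\|A_N\|)$, with $C_D$ depending on $D$. Hence $EU_N\le u_N$ for all sufficiently large $N$.

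If $EU_{N+1}\le u_{N+1}$, then Lemma 3 gives $EU_N\le u_N+C\delta_N\le2u_N$, and therefore $EU_N\le u_N$. Downward induction reaches $N=n$ and proves (A.5). ∎

### A.5. Proofs of Theorem 2 and Corollary 1

For Theorem 2, decrease $\varepsilon$ slightly so that the growth condition holds at all sample sizes $N\ge n/(2k)$, while still $(k+1)\varepsilon>1/2$. Choose $\gamma$ with $(k+1)(\varepsilon-2\gamma)>1/2$, and put $n_1=\lceil n^{1-\varepsilon+2\gamma}\rceil\ge n_0$.

Define $m_0=0$ and $m_{j+1}=\Gamma_N(m_j)$. For $j\le k_0$, these are polynomials in $1/N$ of bounded degree. We claim that, for $N\ge n_1$,
$$|m_j|\le C(n_0/N)^2,\qquad \|m_j\|_\infty\le C\{\eta_N+(n_1/N)^2\}.$$
Given both bounds at $j$, the first at $j+1$ follows from (A.3) and (A.4). Under (D1), it implies the second because $D^{1/2}n_0^2\le4n_1^2$. Under (D2), the second follows from the middle bound in (A.3). This proves the claim.

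Consequently, $m_{k_0}=\sum_{j\ge2}b_jN^{-j}$, and interpolation gives $|b_j|\le Cn_1^j$. For $n/(2k)\le N\le n$, equations (A.3) and (A.6) yield
$$|\mu_N-m_{j+1}|\le Cu|\mu_N-m_j|+Cn^{-4}.$$
Hence $|\mu_N-m_{k_0}|\le Cn^{-4}$, and for $l\le k$,
$$\mu_{\lfloor n/l\rfloor}=\sum_{j=2}^kb_j(l/n)^j+O\{(n_1/n)^{k+1}+n^{-1}\}.$$
The weights $w_l$ cancel the sum, and the remainder is $O(n^{-1/2-c})$.

Apply (2) and (3) to each subsample. Each split omits fewer than $k$ observations. This changes $a^\top\bar X$ by at most $CD^{1/2}|a|/n$, which can be absorbed in $W$. Finally, $\hat\theta^{[k]}$ lies in $\mathcal A$ and has relative error at most $Cu<1$, so it lies in $\Theta$. ∎

For Corollary 1, (D1) eventually holds with $\varepsilon=1/20$, and $|\mu|=o(n^{-1/2})$. Lindeberg's theorem applies because $|a_n^\top X|\le D^{1/2}=o(n^{1/2})$.

Write the restrictions as $L^\top\lambda=z_n$, where $L$ has $r$ orthonormal columns. For later use, allow $z_n=o(n^{-1/2})$. Then $n|L^\top\hat\lambda-z_n|^2\to\chi_r^2$ in distribution.

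With probability tending to one, the ball of radius $n^{\gamma-1/2}$ about $\hat\lambda$ lies in $\{\|\lambda\|_\infty\le Cu\}$. This ball is therefore feasible, and the Hessian of the log likelihood on it is uniformly $-n\{I+o(1)\}$. By concavity, the log likelihood outside the ball is at least $n^{2\gamma}/3$ below its maximum. Twice the log likelihood ratio thus equals $\{1+o_p(1)\}\,n|L^\top\hat\lambda-z_n|^2$. ∎

### A.6. Proofs of Theorem 3 and Corollary 2

Constants may now depend on the law of $O$. The histogram likelihood is linear, with nonnegative coefficients, in the bin masses and, for censored data, the tail masses $1-\int g_j$. There are at most $p(K+1)$ weights.

Let $\mathcal H_K$ consist of the step functions in $\mathcal H$, identified with their vectors of bin values. Let $\mathcal G=\{g\in\bar f+\mathcal H_K:\|g-\bar f\|_\infty\le c\}$. Take $c$ small enough that all densities and, for censored data, tail masses in $\mathcal G$ are bounded below.

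*Step 1: the inverse information.* For $g\in\mathcal G$ and $g'\in\{g,f\}$, consider the form
$$J_{g,g'}(h,h')=E_{g'}(\dot\ell_gh\,\dot\ell_gh').$$
Here $E_{g'}$ uses component densities $g'$ and the true law of $(Q,T)$. On step functions its matrix is $J_0+J_1$. The uncensored observations contribute $J_0=K^{-1}\operatorname{diag}(V_1,\dots,V_K)$, where $V_l$ is the average over bin $l$ of
$$E\big[G(s\mid Q)\,QQ^\top\,Q^\top g'(s)/\{Q^\top g(s)\}^2\big].$$
The eigenvalues of $V_l$ are bounded above and below. The censored observations contribute $J_1$, which is positive semidefinite with entries $O(K^{-2})$.

Let $\Sigma$ map the coefficient vector of a linear functional to its representer in $\mathcal H_K$. We claim that, entrywise and uniformly,
$$\Sigma=K\operatorname{diag}(V_1^{-1},\dots,V_K^{-1})+O(1).\tag{A.7}$$
For complete data, $J_1=0$, and the constraint $\int h=0$ subtracts the bounded blocks $V_l^{-1}(K^{-1}\sum_iV_i^{-1})^{-1}V_{l'}^{-1}$. For censored data, $\|\Sigma\|\le CK$ and
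$$\Sigma=J_0^{-1}-J_0^{-1}J_1J_0^{-1}+J_0^{-1}J_1\Sigma J_1J_0^{-1}.$$
The second term has bounded entries. So does the third, because the columns of $J_1J_0^{-1}$ have norm $O(K^{-1/2})$.

*Step 2: the population maximizer.* Let $\pi_l=P\{(l-1)/K\le T<l/K\}$. By (C3), $\max_l\pi_l\to0$.

Let $h$ be a coordinate vector times the indicator of bin $l$. The function $f-\bar f$ integrates to zero on each bin. The matrix $E\{G(s\mid Q)QQ^\top/Q^\top g(s)\}$ oscillates by at most $C\pi_l$ on bin $l$. Also $\|F_h\|_\infty\le1/K$ and $\|F_{f-\bar f}\|_\infty\le\omega_K/K$. Hence
$$|J_{g,g}(h,f-\bar f)|\le C\omega_K(\pi_l+K^{-1})/K .$$
By (A.7), the $J_{g,g}$-orthogonal projection of $f-\bar f$ onto $\mathcal H_K$ has size at most $C\omega_K(\pi_l+K^{-1})$ on bin $l$.

Adding $\bar f$ to this projection defines, for large $K$, a continuous map from $\mathcal G$ to itself. By Brouwer's theorem it has a fixed point $f_K$. Since $\ell_f/\ell_g=1+\dot\ell_g(f-g)$ and $E_g\dot\ell_gh=0$,
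$$E\dot\ell_{f_K}h=J_{f_K,f_K}(h,f-f_K)=0\qquad\text{for all }h\in\mathcal H_K.$$
Thus (L) holds at $f_K$. The bound on the projection also gives
$$f_K\to f\ \text{ almost everywhere},\qquad \|F_{f_K}-F\|_\infty\le C\omega_K/K.\tag{A.8}$$

*Step 3: the growth condition.* Put $J_K=J_{f_K,f}$. Since $J_K(h,h)\ge c\|h\|_2^2$, we may take $D=CK$.

By (A.7), the representer of a relative bin mass is $O(K)$ on one bin and $O(1)$ elsewhere. Its $L^1$ norm is bounded, and $E|\dot\ell_{f_K}h|\le C\|h\|_1$. For a tail mass, $|v_j|\le C$. Hence $\Lambda\le C$, and (D2) holds for large $n$ with any slightly smaller $\varepsilon$.

*Step 4: the Gaussian term.* Write $F_{g,j}(t)=F_{f_K,j}(t)+a_{t,j}^\top\lambda$. Then $a_{0,j}=0$ and $|a_{t,j}-a_{s,j}|^2\le C|t-s|$. Kolmogorov's fourth-moment criterion and (3) give $\sup_t|a_{t,j}^\top W|=o_p(n^{-1/2})$. The same criterion makes $\mathbb G_n(t)=(n^{1/2}a_{t,j}^\top\bar X)_{j\le p}$ tight, because
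$$E(n^{1/2}a^\top\bar X)^4\le(3+\delta)|a|^4.$$

Fix $t$ and $j$, and let $h=h_{t,j}$. Let $\bar h$ be its bin average, and let $h_K\in\mathcal H_K$ represent the same functional for $J_K$. With $w=h_K-\bar h$,
$$c\|w\|_2^2\le J_K(w,w)=J(h,w)-J_K(\bar h,w)=o(1)\|w\|_2 .$$
The last step uses (A.8), dominated convergence and $\bar h\to h$ in $L^2$. Therefore $a_{t,j}^\top X=\dot\ell_{f_K}h_K\to\phi_{t,j}$ in $L^2(P)$. This proves both assertions about $\mathbb G_n$.

*Step 5: the bias term.* For an uncensored observation, the coefficient vector of $h\mapsto\dot\ell_{f_K}h$ is bounded and supported on one bin. For a censored observation, all its entries are $O(1/K)$. By (A.7), $\kappa=\kappa_0+O(1)$ uniformly. Here $\kappa_0$ vanishes unless both observations are uncensored and in the same bin $l$, in which case
$$\kappa_0(o,o')=K\,\frac{q^\top V_l^{-1}q'}{\{q^\top f_K(y)\}\{q'^\top f_K(y')\}} .$$
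We have $|\kappa_0|\le CK$ and $\int|\kappa_0(x,y)|P(dy)\le C$. Replacing $\kappa$ by $\kappa_0$ in (1), one factor at a time, therefore changes $\beta$ by $O(K)$.

Let $s\in(0,1)$ be a Lebesgue point of $f$, lying in bin $l$. The measure $K\,P(Q\in dq,\Delta=1,Y\in\text{bin }l)$ converges to $P_s$ in total variation. Also $V_l\to E\{G(s\mid Q)QQ^\top/Q^\top f(s)\}$. Thus $\kappa_0/K$ converges to the reproducing kernel defining $\beta_s$. It follows that $K^{-2}\beta(O)\to\Delta\beta_Y(Q)$ boundedly and almost surely. By Step 4,
$$K^{-2}a_{t,j}^\top b\to B_j(t).$$
The convergence is uniform in $t$, by equicontinuity.

Theorems 1 and 2, (A.8), and Steps 4 and 5 prove Theorem 3 and the efficiency claims in Corollary 2. The likelihood ratio claims follow from Appendix A.5. Indeed, $E\phi_t\phi_t^\top$ is nonsingular for $t\in(0,1)$, because the functionals $\int_0^th_j$ are linearly independent on $\mathcal H$. Hence (A.8) makes the standardized offset $z_n$ of order $o(n^{-1/2})$. ∎

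### A.7. Proof of Theorem 4

(i) Put $\zeta(s)=E\{G(s\mid Q)\beta_s(Q)Q\}$, so that $B_j(t)=\int h_{t,j}^\top\zeta$. The $h_{t,j}$ span a dense subspace of $\mathcal H$, since a function $J$-orthogonal to all of them has $F_h\equiv0$. Thus $B\equiv0$ forces $\zeta=0$ almost everywhere for censored data, and forces $\zeta$ to be constant for complete data.

Integrating (1) gives $f(s)^\top\zeta(s)=\int\beta_s\,dP_s=0$. Two distinct probability densities are linearly independent, so the constant must also be zero. It therefore suffices to show that $\zeta(s)\ne0$.

Normalize $P_s$ to a probability measure with expectation $E_s$, which multiplies $\beta_s$ by a positive number. The local subspace has an orthonormal basis $1,x$, where
$$x(q)\ \propto\ (q_1-EQ_1)/\{q^\top f(s)\}.$$
The variable $x$ takes three distinct nonzero values $x_1,x_2,x_3$. As in Appendix A.3, $\beta_s=x^2(\rho-r)$, with $r=x^2-1-xE_sx^3$ and $\rho=E_sr^2>0$.

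On these three points, $x^3=\sigma_1x^2-\sigma_2x+\sigma_3$, where the $\sigma_i$ are their elementary symmetric functions. Hence $E_sx^3=\sigma_1+\sigma_3$ and $E_s(x^3r)=\sigma_1\rho$. Therefore
$$E_s(x\beta_s)=\rho\,x_1x_2x_3\ne0 .$$
The left side is a linear combination of the coordinates of $\zeta(s)$, so $B\not\equiv0$. The two equivalences follow from (5), applied along subsequences.

(ii) Use a design from (i) with complete data. Take $f_1\ne f_2$ constant on each half of $[0,1]$, and take $K$ even. The histogram model is then correct and $\omega_K=0$. Choose $t,j$ with $B_j(t)\ne0$. If $K\sim n^{3/4}$, then (5) gives a normal limit with nonzero mean $B_j(t)$.

(iii) Use the same model with $K\sim n^\alpha$. Add the slack weight
$$\theta_0=K^{-1/2}-\operatorname{sign}\{B_j(t)\}\,\{F_{g,j}(t)-F_j(t)\},\qquad \psi_0=0.$$
Its true value is $K^{-1/2}>0$, and $|v_0|^2=K|a_{t,j}|^2\le CK$. Thus (L) still holds, with $D\asymp K$.

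Since $\alpha>4/5$, we have $(K/n)^2\gg K^{-1/2}\gg n^{-1/2}$. By (5), the unique MLE of the original model violates $\theta_0\ge0$ with probability tending to one. A maximizer in the new model with $\theta_0>0$ would be a local, hence global, maximizer in the original model. Therefore $\hat\theta_0=0$ with probability tending to one. ∎
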